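\documentclass[pra,onecolumn,nofootinbib]{revtex4}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\id}{\mathbb{I}}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}

\begin{document}

\title{Predicting Collective Experiments from Single-Copy Measurements:\\ Quantum Memory Is Worth the Dimension Squared}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum memory allows many copies of an unknown state to be measured jointly. We determine how many copies this can save. In dimension $d$, order $dk\min\{d,k\}$ single-copy measurements predict the expectation value of \emph{any} bounded observable on $k$ copies to constant accuracy, even if the observable is chosen after the data are taken. We prove a matching lower bound for all adaptive procedures, and the two bounds also agree in their dependence on the accuracy. This settles the sample complexity of classical shadows for bounded nonlinear observables of every degree. It follows that a quantum memory saves at most a factor $\mathcal{O}(d^2)$ in any task of testing a state or estimating a parameter. We give a decision problem in which it saves a factor $\Omega(d^2/\log d)$, nearly the square of the advantage in tomography or in learning Pauli observables. A constant admixture of white noise lowers the largest possible advantage to order $d$.
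\end{abstract}

\maketitle
\setcounter{secnumdepth}{0}

There are two ways to learn from repeated preparations of a quantum state $\rho$. A conventional experiment measures each copy as it arrives and keeps a classical record. An experiment with a quantum memory stores the copies and measures them together. The second kind can need far fewer copies. For $n$ qubits, with dimension $d=2^n$, it saves a factor of about $\sqrt d$ in testing purity or mixedness \cite{bcl,acq,cchl,chll}. It saves a factor of about $d$ in learning Pauli observables \cite{hkp21,cchl,science} and in state tomography \cite{haah,ow,chlls}. Each of these results concerns one task. They leave open how large the saving can be when the task is arbitrary.

This question is closely tied to the prediction of nonlinear functions. Whatever an experiment does with $k$ stored copies, each of its outcome probabilities has the form
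\begin{equation}
o(\rho)=\tr\big(O\rho^{\otimes k}\big),\qquad O=O^\dagger,\quad \|O\|_\infty\le 1. \label{eq:target}
\end{equation}
A classical record that predicts all such functions can therefore stand in for the memory. One way to obtain it is to learn $\rho$ up to infidelity of order $1/k$, which takes about $d^3k$ single-copy measurements \cite{chlls,fo}.

Huang, Kueng and Preskill \cite{hkp} showed that prediction can be much cheaper than learning the state. Their \emph{classical shadow} is a record of randomized single-copy measurements, taken before the target is known. They proved it optimal for linear functions and analyzed quadratic ones. They left higher degrees, and lower bounds for nonlinear functions, to future work.

In this work we find the exact cost, up to a universal constant, of predicting a function \eqref{eq:target} that is revealed after the measurements. For additive error $\epsilon$ it is
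\begin{equation}
N^\star(d,k,\epsilon)=\frac{dk}{\epsilon^2}+\frac{dk}{\epsilon}\,\min\Big\{d,\frac{k}{\epsilon}\Big\}. \label{eq:rate}
\end{equation}
At constant accuracy, each stored copy can thus be replaced by $\mathcal{O}(d^2)$ measured ones, however large and complicated the collective experiment is.

The known examples suggest that the true exchange rate might be $d$, with the second factor being the price of not knowing the experiment in advance. We show that this is false. There is a fixed decision problem for which every single-copy procedure needs $\Omega(d^2/\log d)$ times as many copies as a collective one. The largest advantage of a quantum memory in deciding a property of an $n$-qubit state is therefore $4^n$, up to a factor of order $n$.

\section{Procedure}

The basic operation is a \emph{sweep} over an orthonormal basis $\{\ket{e_x}\}$. It uses $2d-1$ copies of $\rho$. One copy is measured in the basis itself. The others are measured in bases made of the superpositions $(\ket{e_x}\pm\ket{e_y})/\sqrt2$ and $(\ket{e_x}\pm \mathrm{i}\ket{e_y})/\sqrt2$, so that every pair $x\neq y$ is covered. Linear inversion turns the outcomes into a matrix $\hat\rho$ with unit trace and mean $\rho$. For every observable $A$,
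\begin{equation}
\Var[\tr(A\hat\rho)]\le \tr\big(\mathcal{D}(\rho)A^2\big), \label{eq:sweep}
\end{equation}
where $\mathcal{D}(\rho)$ is the diagonal part of $\rho$ in the chosen basis. In the eigenbasis of $\rho$, one sweep is thus as precise as one direct measurement of $A$, for all $A$ at once.

The eigenbasis is unknown, so the procedure starts with an \emph{alignment} stage. It averages some sweeps, moves to the eigenbasis of the average, and repeats with about twice as many sweeps. In the final basis it records $k$ independent averages $\hat\rho_1,\dots,\hat\rho_k$, which we call \emph{virtual copies}. A prediction is made by inserting them into Eq.~\eqref{eq:target} in place of the real copies. Algorithm~\ref{alg} lists the steps. When $k/\epsilon\le d$ no alignment is needed, and we build the virtual copies from the random Clifford measurements of Ref.~\cite{hkp}.

\begin{algorithm}[H]
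\caption{\textit{Prediction with virtual copies.}}
\label{alg}
\begin{algorithmic}[1]
\State Start with the computational basis and set $J=\lceil\log_2(k/\epsilon)\rceil$.
\For{$j=1$ to $J$} \Comment Alignment
\State Average $m_j=200\,(5d+5+J-j)\,2^j$ sweeps and move to an eigenbasis of the average.
\EndFor
\For{$i=1$ to $k$} \Comment Virtual copies
\State Store the average $\hat\rho_i$ of $m=\lceil 1000(\epsilon^{-2}+d/\epsilon)\rceil$ new sweeps.
\EndFor
\State Receive $O$ and let $O_s$ be its average over all permutations of the $k$ copies.
\State Output $\hat o=\tr(O_s\,\hat\rho_1\otimes\cdots\otimes\hat\rho_k)$. \Comment Prediction
\end{algorithmic}
\end{algorithm}

\section{Rigorous performance guarantees}

\begin{theorem}[informal version] \label{thm:upper}
Order $N^\star(d,k,\epsilon)\log(2M)$ single-copy measurements are enough to predict any $M$ functions of the form \eqref{eq:target} up to error $\epsilon$. The measurements do not depend on the functions.
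\end{theorem}

Supplementary Sections~\ref{sec:framework} and~\ref{sec:variance} contain the precise statement and its proof. Note that the size of a virtual copy in Algorithm~\ref{alg} does not depend on $k$. Each one may be a poor estimate of $\rho$, and it need not be positive semidefinite. The main step is to show that the fluctuations of $k$ such matrices do not accumulate. Writing $\rho$ as part of a pure state in dimension $d^2$, we treat each fluctuation as an excitation of that pure state. Permutation symmetry then lets us count excitations without regard to the copies that carry them, which removes the dependence on $k$.

\section{Illustrative example applications}

\paragraph{Testing and classification.}
Suppose that some joint measurement on $k$ copies decides a property of $\rho$, or assigns $\rho$ to one of arbitrarily many classes. Then $\mathcal{O}(dk\min\{d,k\})$ single-copy measurements do the same. There is no charge for the number of classes (Corollary~\ref{cor:tasks}).

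\paragraph{Parameter estimation.}
The same bound holds for estimating any real function of $\rho$, such as an entropy or an entanglement measure, with the error enlarged by a factor $3/2$. The function need not be a polynomial, or even continuous.

\paragraph{Noisy states.}
If $\rho\succeq\eta\,\id/d$, as happens after global depolarizing noise of strength $\eta$, then $\mathcal{O}(dk/(\eta\epsilon^2))$ random Clifford measurements suffice. For constant $\eta$, ordinary classical shadows thus come within a factor $\mathcal{O}(d)$ of the best collective measurement in all of the above tasks. Detecting a hidden Pauli observable \cite{cchl} attains this factor up to a logarithm.

\paragraph{Sampling (non-example).}
Our procedure predicts the probability of any given event. It does not draw samples from a collective measurement whose outcomes are spread over a huge set. For that task we do not improve on tomography.

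\section{Matching information-theoretic lower bounds}

Eq.~\eqref{eq:rate} has three regimes, and one may wonder whether some of them are due to our choice of estimator. All three are forced.

\begin{theorem}[informal version] \label{thm:lower}
Every single-copy procedure that predicts one function \eqref{eq:target}, revealed after the measurements, needs order $N^\star(d,k,\epsilon)$ copies. If its measurements are not adaptive, it needs order $dk^2/\epsilon^2$ copies.
\end{theorem}

The second statement shows that random Clifford measurements are optimal among non-adaptive ones at every degree. It also shows that a cost linear in $k$ requires adaptivity. The proof is in Supplementary Section~\ref{sec:lower}.

\section{The value of a quantum memory}

Theorem~\ref{thm:lower} withholds the target until the measurements are over. The next result shows that nearly the same cost can arise when everything but the state is known from the start.

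\begin{theorem}[informal version] \label{thm:gap}
There is a decision problem about $d$-dimensional states that takes $\mathcal{O}(d^2\log d)$ copies with a quantum memory and $\Omega(d^4)$ copies without one.
\end{theorem}

In this problem, all but a small fraction $\gamma$ of the state lies in an unknown subspace. The question is whether the part that has leaked out is polarized along some Pauli observable. A quantum memory can use stored copies as a filter that picks out the leaked ones. This filter never fires on a copy that has not leaked, and is not worn down by it.

A conventional experiment must build its filter from a classical estimate of the subspace. After $N$ measurements, such a filter still passes a background of order $d^3/N$. Not knowing the Pauli observable costs another factor $d$. The squared signal-to-noise ratio is then of order
\begin{equation}
N\gamma^2\cdot\frac{N}{d^3}\cdot\frac1d,
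\end{equation}
which reaches one only at $N\approx d^2/\gamma$. Supplementary Section~\ref{sec:gap} proves this bound for arbitrary adaptive measurements, and Theorem~\ref{thm:gap} is the case $\gamma=d^{-2}$.

\section{Outlook}

For testing and parameter estimation, the largest advantage of a quantum memory lies between $d^2/\log d$ and $d^2$, and exceeding order $d$ requires states with very small eigenvalues. These are statements about the number of copies. The adaptive bases in Algorithm~\ref{alg} may need $\mathrm{poly}(d)$ gates, and evaluating a general observable takes time $d^{\mathcal{O}(k)}$. Several questions remain. Can the logarithmic gap be closed? Is the advantage larger for sampling tasks? How does it change when the conventional experiment is granted a memory for a few copies?

\vspace{2em}
\begin{center}\textbf{\Large Supplementary information}\end{center}
\renewcommand{\theequation}{S\arabic{equation}}
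\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{equation}{0}
\setcounter{section}{0}
\setcounter{secnumdepth}{3}

\section{General framework for constructing virtual copies} \label{sec:framework}

Throughout, $d=2^n$. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert-Schmidt and operator norms. All implied constants are universal.

\begin{definition}[single-copy procedure]
A single-copy procedure measures the copies of $\rho$ one at a time, each with a finite POVM, and retains only classical data. Each POVM may depend on private randomness and on earlier outcomes. The procedure is non-adaptive if no POVM depends on earlier outcomes.
\end{definition}

\subsection{Data acquisition}

Fix an orthonormal basis $\{\ket{e_x}:x\in\{0,1\}^n\}$ and let $\mathcal{D}$ be the channel that deletes off-diagonal entries. Every nonzero $u\in\{0,1\}^n$ splits the labels into pairs $\{x,x\oplus u\}$, and every pair arises from exactly one $u$. For $c\in\{0,1\}$, the vectors
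\begin{equation}
\ket{\phi_\pm}=\big(\ket{e_x}\pm \mathrm{i}^c\ket{e_{x\oplus u}}\big)/\sqrt2,
\end{equation}
with one $x$ taken from each pair, form an orthonormal basis. A sweep measures one copy in each of these $2d-2$ bases and one in the original basis. An outcome $\ket{e_x}$ is recorded as the matrix $\kb{e_x}{e_x}$. An outcome $\ket{\phi_\pm}$ is recorded as $\pm\frac12\Sigma$, where $\Sigma=\kb{\phi_+}{\phi_+}-\kb{\phi_-}{\phi_-}$. The result $\hat\rho$ of the sweep is the sum of the $2d-1$ records.

\begin{lemma} \label{lem:sweep}
The matrix $\hat\rho$ is Hermitian, has unit trace and obeys $\E\hat\rho=\rho$. For Hermitian $A$, the variable $\tr(A\hat\rho)$ is a sum of independent terms. Each is at most $\|A\|_\infty$ in absolute value, and their second moments add up to $\tr(\mathcal{D}(\rho)A^2)$.
\end{lemma}

\begin{proof}
The two matrices $\Sigma$ that belong to a pair $\{x,y\}$ are the Pauli $X$ and $Y$ operators on that pair. Together with the matrices $\kb{e_x}{e_x}$, they form an orthogonal basis of the Hermitian matrices. Each contributes $\frac12\tr(\rho\Sigma)\Sigma$ to the mean, and $\tr\Sigma^2=2$, so $\E\hat\rho=\rho$. The terms of $\tr(A\hat\rho)$ take the values $A_{xx}$, $\pm\mathrm{Re}\,A_{xy}$ and $\pm\mathrm{Im}\,A_{xy}$. Their second moments sum to
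\begin{equation*}
\sum_x\rho_{xx}A_{xx}^2+\sum_{\{x,y\}}(\rho_{xx}+\rho_{yy})|A_{xy}|^2=\sum_{x,y}\rho_{xx}|A_{xy}|^2=\tr(\mathcal{D}(\rho)A^2). \qedhere
\end{equation*}
\end{proof}

\subsection{Aligning the basis}

\begin{lemma} \label{lem:align}
The alignment stage of Algorithm~\ref{alg} uses $\mathcal{O}(d^22^J)$ copies. With probability at least $0.97$, its final basis obeys
$\mathcal{D}(\rho)\preceq 3(\rho+2^{-J}\id)$.
\end{lemma}

\begin{proof}
Let $\mathcal{D}_j$ refer to the basis after round $j$, and put $S_j=\rho+2^{-j}\id$. We prove $\mathcal{D}_j(\rho)\preceq3S_j$ by induction. For $j=0$ it follows from $\mathcal{D}_0(\rho)\preceq\id$.

Assume the claim for $j-1$, so that $\mathcal{D}_{j-1}(\rho)\preceq6S_j$. Let $\bar\rho$ be the average computed in round $j$. For a unit vector $v$, the observable $A=S_j^{-1/2}\kb vvS_j^{-1/2}$ obeys
\begin{equation}
\|A\|_\infty\le2^j,\qquad \tr(\mathcal{D}_{j-1}(\rho)A^2)\le6\tr(S_jA^2)=6\bra vS_j^{-1}\ket v\le6\cdot2^j .
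\end{equation}
By Lemma~\ref{lem:sweep}, $m_j\tr(A(\bar\rho-\rho))$ is a sum of independent centered terms, bounded by $2\cdot2^j$ and with total variance at most $6m_j2^j$. Bernstein's inequality gives
\begin{equation}
\Pr\big[|\tr(A(\bar\rho-\rho))|>\tfrac14\big]\le2\exp\big(-m_j2^{-j}/200\big).
\end{equation}
The unit sphere of $\mathbb{C}^d$ has a $\frac14$-net with at most $9^{2d}$ points, and the norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on this net \cite[Ch.~4]{vershynin}. Hence
$\|S_j^{-1/2}(\bar\rho-\rho)S_j^{-1/2}\|_\infty\le\frac12$,
except with probability $2\mathrm{e}^{-5-(J-j)}$.

In that case $\sigma=\bar\rho+2^{-j}\id$ satisfies $\frac12S_j\preceq\sigma\preceq\frac32S_j$. The new basis diagonalizes $\sigma$, so
\begin{equation}
\mathcal{D}_j(\rho)\preceq\mathcal{D}_j(S_j)\preceq2\mathcal{D}_j(\sigma)=2\sigma\preceq3S_j.
\end{equation}
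The failure probabilities sum to less than $0.03$. The number of copies is $(2d-1)\sum_jm_j=\mathcal{O}(d^22^J)$.
\end{proof}

\subsection{Predicting nonlinear functions with virtual copies}

Let $\hat\rho_1,\dots,\hat\rho_k$ be independent, identically distributed Hermitian matrices with unit trace and mean $\rho$. For $O$ as in Eq.~\eqref{eq:target}, the estimator
\begin{equation}
\hat o=\tr(O_s\,\hat\rho_1\otimes\cdots\otimes\hat\rho_k) \label{eq:estimator}
\end{equation}
is linear in $O$ and has mean $\tr(O\rho^{\otimes k})$. The next two results convert a variance bound for linear functions into one for $\hat o$. We prove them in Supplementary Section~\ref{sec:variance}.

\begin{proposition} \label{prop:var}
Suppose that $a,b\ge0$, $2ad<1$ and
\begin{equation}
\Var[\tr(A\hat\rho_1)]\le a\tr(\rho A^2)+\frac bd\tr(A^2)\quad\text{for all Hermitian }A. \label{eq:ab}
\end{equation}
Then
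\begin{equation}
\Var[\hat o]\le(1+4b)^k\,\frac{1+2a}{(1-2a)(1-4a^2d^2)}-1. \label{eq:varbound}
\end{equation}
\end{proposition}

For small parameters this is $\mathcal{O}(a+a^2d^2+kb)$. Only $b$ is multiplied by $k$, and $b$ is the parameter that alignment makes small.

\begin{proposition} \label{prop:noisy}
Suppose that Eq.~\eqref{eq:ab} holds with $a=0$, and that $\rho\succeq\eta\,\id/d$ with $0<b\le\eta$. Then $\Var[\hat o]\le b/\eta$.
\end{proposition}

\begin{theorem}[Detailed restatement of Theorem~\ref{thm:upper}] \label{thm:upperfull}
Fix $k,M\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1/3]$. There is a single-copy procedure that uses $\mathcal{O}(N^\star(d,k,\epsilon)\log(M/\delta))$ copies and has the following property. For every state $\rho$ and all Hermitian $O_1,\dots,O_M$ on $k$ copies with $\|O_i\|_\infty\le1$, supplied after the measurements,
\begin{equation}
|\hat o_i-\tr(O_i\rho^{\otimes k})|\le\epsilon\quad\text{for all }1\le i\le M
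\end{equation}
with probability at least $1-\delta$. If $\rho\succeq\eta\,\id/d$, then $\mathcal{O}(dk\log(M/\delta)/(\eta\epsilon^2))$ random Clifford measurements give the same guarantee.
\end{theorem}

\begin{proof}
We describe three ways to reach $\Var[\hat o]\le0.03\,\epsilon^2$.

First, run Algorithm~\ref{alg} and condition on a successful alignment. By Lemmas~\ref{lem:sweep} and~\ref{lem:align}, Eq.~\eqref{eq:ab} holds with $a=3/m$ and $b=3d\epsilon/(km)$. Thus $a\le0.003\epsilon^2$, $kb\le0.003\epsilon^2$ and $ad\le0.003\epsilon$. Proposition~\ref{prop:var} yields $\Var[\hat o]\le\mathrm{e}^{0.026\epsilon^2}-1\le0.03\epsilon^2$. The two stages together use $\mathcal{O}(dk/\epsilon^2+d^2k/\epsilon)$ copies.

Second, recall from Ref.~\cite[Lemma~1 and Proposition~1]{hkp} that one random Clifford measurement gives an unbiased Hermitian estimate $\hat\rho$ of unit trace with $\Var[\tr(A\hat\rho)]\le3\tr(A^2)$. An average of $m$ such estimates satisfies Eq.~\eqref{eq:ab} with $a=0$ and $b=3d/m$. By Proposition~\ref{prop:var}, $m=\lceil1000dk/\epsilon^2\rceil$ is enough. This uses $\mathcal{O}(dk^2/\epsilon^2)$ copies. The cheaper of these two options costs $\mathcal{O}(N^\star)$.

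Third, if $\rho\succeq\eta\,\id/d$, Proposition~\ref{prop:noisy} shows that $m=\lceil100d/(\eta\epsilon^2)\rceil$ Clifford measurements per virtual copy are enough.

In each case, Chebyshev's inequality and Lemma~\ref{lem:align} show that one run predicts a given function with failure probability at most $0.06$. Perform $\lceil3\ln(M/\delta)\rceil$ independent runs and report medians. By Hoeffding's inequality, each median fails with probability at most $\delta/M$.
\end{proof}

\subsection{Removing the quantum memory}

Any experiment on $k$ copies, with any amount of quantum memory, is described by one POVM $\{E_z\}$ on $(\mathbb{C}^d)^{\otimes k}$.

\begin{corollary} \label{cor:tasks}
Let $g$ be a function on an arbitrary set of $d$-dimensional states.
\begin{enumerate}
\item Suppose that $g$ takes countably many values and that a POVM on $k$ copies returns $g(\rho)$ with probability at least $2/3$, for every $\rho$ in the set. Then a single-copy procedure does so with $\mathcal{O}(dk\min\{d,k\})$ copies.
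\item Suppose that $g$ is real-valued and that a POVM on $k$ copies estimates it within $\Delta>0$ with probability at least $2/3$. Then a single-copy procedure estimates it within $3\Delta/2$, with the same probability, using $\mathcal{O}(dk\min\{d,k\})$ copies.
\end{enumerate}
If all states in the set obey $\rho\succeq\eta\,\id/d$, both costs can be replaced by $\mathcal{O}(dk/\eta)$.
\end{corollary}

\begin{proof}
Perform one run from the previous proof with $\epsilon=0.1$, and condition on a successful alignment if there is an alignment stage. Let $\hat p_z$ be the prediction \eqref{eq:estimator} for $p_z=\tr(E_z\rho^{\otimes k})$. For any signs $s_z$, the operator $\sum_zs_zE_z$ has norm at most one. Taking independent uniform signs and using linearity,
\begin{equation}
\sum_z\Var[\hat p_z]=\E_s\Var\Big[\sum_zs_z\hat p_z\Big]\le0.03\,\epsilon^2 .
\end{equation}
By Markov's inequality, $|\hat p_z-p_z|\le0.1$ for all $z$ simultaneously with probability at least $0.97$. The largest $\hat p_z$ then belongs to $z=g(\rho)$.

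For the second claim, first raise the success probability of the POVM to $0.99$ by taking the median of a constant number of repetitions. Round its output to the nearest multiple of $\Delta$, with ties rounded up. Successful outputs are rounded to at most three values, all within $3\Delta/2$ of $g(\rho)$. One of these has probability at least $0.33$, while every other value has probability at most $0.01$. The largest $\hat p_z$ therefore belongs to one of the three.
\end{proof}

\section{Related work}

\paragraph{Nonlinear functions from classical shadows.}
Ref.~\cite{hkp} predicts polynomials with U-statistics, and variance bounds at higher degree appear in Refs.~\cite{elben,rath21}. Inserting independent averages of snapshots, as in Eq.~\eqref{eq:estimator}, is the batch shadow estimator of Rath \textit{et al.}~\cite{rath23}. The non-adaptive rate $dk^2/\epsilon^2$ also follows from this standard type of analysis, and we do not regard it as new. What is new here is the rate linear in $k$ and the lower bounds. Particular functions known in advance, such as $\tr(A\rho^2)$, admit cheaper specialized protocols \cite{du,li}. Classical shadows built from joint measurements \cite{gps,svet} address a different problem, in which the memory is available and the target is linear.

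\paragraph{Learning with and without quantum memory.}
Separations have been proved for mixedness testing \cite{bcl,chll}, purity testing \cite{acq,cchl}, Pauli observables \cite{hkp21,cchl,cgy} and tomography \cite{chlls}. Against adaptive single-copy procedures, the ratio of copy numbers in these results is at most of order $d$, up to logarithms. We know of no earlier example with a polynomially larger ratio. Our decision problem contains the hidden Pauli problem of Refs.~\cite{hkp21,cchl} as a component. The operator behind its filter is familiar from port-based teleportation \cite{pbt}. The use of stored copies to separate a weak signal from an unknown background has also been proposed for optical imaging \cite{imaging}.

\paragraph{Adaptive tomography.}
Measuring in an estimated eigenbasis is a known way to resolve small eigenvalues \cite{mahler,chlls,fo}, and measurements on pairs of basis vectors are used by Flammia and O'Donnell \cite{fo}. Our alignment stage follows these ideas. It stops after $\mathcal{O}(d^2k/\epsilon)$ copies, well before the estimate is accurate enough to replace $\rho$ in a $k$-copy experiment.

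\paragraph{Quantum estimation theory.}
Gill and Massar \cite{gm} bounded the total Fisher information of a single-copy measurement, and Chen, Gong and Zhou \cite{cgz} use Fisher information to characterize linear prediction at high precision. The van Trees inequality \cite{gl} turns such bounds into lower bounds on a mean squared error. We need an upper bound on the mean \emph{inverse} squared error, and obtain it by the integration by parts that underlies Hardy's inequality \cite{hlp}.

\section{Proofs of the variance bounds} \label{sec:variance}

\subsection{Counting excitations}

Let $\ket0,\dots,\ket{D-1}$ be an orthonormal basis of $\mathbb{C}^D$. The \emph{support} of a string $x\in\{0,\dots,D-1\}^\ell$ is the set of positions with nonzero entries, and $|x|$ denotes its size. We call two strings \emph{disjoint} if their supports are.

\begin{lemma} \label{lem:count}
Let $B$ act on $(\mathbb{C}^D)^{\otimes\ell}\otimes\mathcal{E}$ and commute with all permutations of the first $\ell$ factors. Regard $\bra xB\ket y$ as an operator on $\mathcal{E}$. Then, for all $p,q\ge0$,
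\begin{equation}
W_{pq}(B):=\sum_{\substack{|x|=p,\ |y|=q\\ x,y\text{ disjoint}}}\big\|\bra xB\ket y\big\|_2^2\ \le\ 4^{p+q}D^{\min\{p,q\}}\dim(\mathcal{E})\,\|B\|_\infty^2 .
\end{equation}
\end{lemma}

The number of terms grows like $\ell^{p+q}$, but the bound does not involve $\ell$.

\begin{proof}
We may assume $p+q\le\ell$, since the sum is otherwise empty. We first remove the entries that are not disjoint. Define isometries $V_\pm:\mathbb{C}^D\to\mathbb{C}^D\otimes\mathbb{C}^2$ by
\begin{equation}
V_\pm\ket0=\ket0\ket0,\qquad V_\pm\ket j=\ket j\,\frac{\ket0\pm\ket1}{\sqrt2}\quad(j\neq0),
\end{equation}
and set $B'=(V_+^\dagger)^{\otimes\ell}(B\otimes\id)V_-^{\otimes\ell}$. Then $\|B'\|_\infty\le\|B\|_\infty$. The entry $\bra xB'\ket y$ equals $2^{-(|x|+|y|)/2}\bra xB\ket y$ if $x,y$ are disjoint, and it vanishes otherwise.

Next we compress $B'$ to symmetric vectors. Let $X$ and $Y$ run over the permutation orbits of strings with support sizes $p$ and $q$. There are at most $D^p$ and $D^q$ such orbits. Write $\ket X$ and $\ket Y$ for the normalized uniform superpositions over them. The disjoint pairs in $X\times Y$ form a single orbit under simultaneous permutations, so $\bra xB\ket y$ has a common value $B_{XY}$ on them. They make up a fraction $\varphi=\binom{\ell-p}{q}/\binom{\ell}{q}$ of $X\times Y$. Therefore
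\begin{equation}
\bra XB'\ket Y=2^{-(p+q)/2}\varphi\sqrt{|X||Y|}\,B_{XY}
\end{equation}
and
\begin{equation}
W_{pq}(B)=\sum_{X,Y}\varphi|X||Y|\,\|B_{XY}\|_2^2=\frac{2^{p+q}}{\varphi}\sum_{X,Y}\big\|\bra XB'\ket Y\big\|_2^2 .
\end{equation}
The last sum is the squared Hilbert-Schmidt norm of a compression of $B'$, whose rank is at most $D^{\min\{p,q\}}\dim\mathcal{E}$. It is bounded by this rank times $\|B\|_\infty^2$. Finally, $1/\varphi=\prod_{i=0}^{q-1}\frac{\ell-i}{\ell-p-i}$ is largest at $\ell=p+q$, where it equals $\binom{p+q}{q}\le2^{p+q}$.
\end{proof}

\subsection{From one copy to many}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Consider the positive semidefinite form $Q(A)=\E|\tr(A\hat\rho_1)|^2$ on all complex $d\times d$ matrices. By independence, $\E[\hat o^2]=Q^{\otimes k}(O_s)$.

Put $A_0=A-\tr(\rho A)\id$. Since $\hat\rho_1$ has unit trace, $\tr(A\hat\rho_1)=\tr(\rho A)+\tr(A_0\hat\rho_1)$, and the last term has mean zero. Applying Eq.~\eqref{eq:ab} to the Hermitian and anti-Hermitian parts of $A_0$ gives
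\begin{equation}
Q(A)\le|\tr(\rho A)|^2+\frac a2\tr(\rho A_0^\dagger A_0)+\frac a2\tr(\rho A_0A_0^\dagger)+\frac bd\|A_0\|_2^2. \label{eq:Q1}
\end{equation}
Let $\ket0\in\mathbb{C}^d\otimes\mathbb{C}^d$ be a purification of $\rho$, and extend it to an orthonormal basis $\ket0,\dots,\ket{D-1}$ with $D=d^2$. Identifying $A$ with $A\otimes\id$ in the first three terms, Eq.~\eqref{eq:Q1} becomes
\begin{equation}
Q(A)\le|\bra0A\ket0|^2+\frac a2\sum_{j\ne0}|\bra jA\ket0|^2+\frac a2\sum_{j\ne0}|\bra0A\ket j|^2+\frac bd\|A_0\|_2^2. \label{eq:Q2}
\end{equation}

Inequalities between positive semidefinite forms are preserved by tensor powers. Expand the $k$-th power of the right-hand side, and let $T$ be the set of copies on which the fourth term is chosen. The copies with the second and third terms form the supports of two disjoint strings. Let $O_T$ be the result of applying the map $A\mapsto A_0$ to $O_s$ on every copy in $T$. We obtain
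\begin{equation}
\E[\hat o^2]\le\sum_{T\subseteq\{1,\dots,k\}}\Big(\frac bd\Big)^{|T|}\sum_{p,q\ge0}\Big(\frac a2\Big)^{p+q}W_{pq}(O_T). \label{eq:expand}
\end{equation}
Here the $\ell=k-|T|$ copies outside $T$ are purified, and $\mathcal{E}=(\mathbb{C}^d)^{\otimes|T|}$ consists of the copies in $T$.

The map $A\mapsto A_0$ is a difference of two unital completely positive maps, so $\|O_T\|_\infty\le2^{|T|}$. Moreover, $O_T$ is invariant under permutations of the copies outside $T$. By Lemma~\ref{lem:count}, the term $(T,p,q)$ in Eq.~\eqref{eq:expand} is at most
\begin{equation}
(4b)^{|T|}(2a)^{p+q}d^{2\min\{p,q\}}. \label{eq:term}
\end{equation}
The term $(\emptyset,0,0)$ equals $(\E\hat o)^2$. Summing the bound \eqref{eq:term} over all other terms gives Eq.~\eqref{eq:varbound}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noisy}]
Put $s=b/\eta\le1$. The assumption on $\rho$ gives $\frac bd\|A_0\|_2^2\le s\tr(\rho A_0^\dagger A_0)$. Eq.~\eqref{eq:Q1} with $a=0$ then implies $Q(A)\le|\bra0A\ket0|^2+s\sum_{j\ne0}|\bra jA\ket0|^2$. Taking tensor powers,
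\begin{equation*}
\Var[\hat o]\le\sum_{x\neq0^k}s^{|x|}\,|\bra xO_s\ket{0^k}|^2\le s\,\big\|O_s\ket{0^k}\big\|^2\le s. \qedhere
\end{equation*}
\end{proof}

\section{Information-theoretic lower bound for nonlinear functions} \label{sec:lower}

\subsection{Detailed statement and proof idea}

\begin{theorem}[Detailed restatement of Theorem~\ref{thm:lower}] \label{thm:lowerfull}
Let $d\ge8$, $k\ge1$ and $0<\epsilon\le1/40$. Suppose that a single-copy procedure measures $N$ copies of $\rho$ and then receives an observable $O$ as in Eq.~\eqref{eq:target}. Suppose that, for every $\rho$ and $O$, it returns $\tr(O\rho^{\otimes k})$ within $\epsilon$ with probability at least $2/3$. Then $N=\Omega(N^\star(d,k,\epsilon))$. If the procedure is non-adaptive, then $N=\Omega(dk^2/\epsilon^2)$.
\end{theorem}

\paragraph*{Proof idea:}
An observable on $k$ copies is sensitive to a component of $\rho$ with weight $1/k$. We place such a component outside a random subspace. A measurement vector is informative about it in inverse proportion to its overlap with the subspace. We show that no adaptive procedure can make these overlaps small quickly.

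We use two standard facts about the Kullback-Leibler divergence. If a test tells two distributions apart with success probability at least $2/3$ on each, Pinsker's inequality gives $\KL\ge2/9$. And if $|p_i'-p_i|\le p_i/2$ for all $i$, then
\begin{equation}
\KL(p\|p')\le\sum_i\frac{(p_i'-p_i)^2}{p_i'}\le2\sum_i\frac{(p_i'-p_i)^2}{p_i}. \label{eq:chi}
\end{equation}

\subsection{Description of the hard states}

Write $d=2h=4r$, so that $r\ge2$ and $\mathbb{C}^d=\mathbb{C}^h\oplus\mathbb{C}^h$. Let $\Pi$ be a projector of rank $r$ on $\mathbb{C}^h$, let $\Pi^\perp=\id-\Pi$, and let $\tau$ be a state supported on the range of $\Pi^\perp$. For $0<\gamma\le1/2$, define
\begin{equation}
\rho(\Pi,\tau)=\frac12\Big[(1-\gamma)\frac\Pi r+\gamma\tau\Big]\ \oplus\ \frac12\,\frac{\overline{\Pi^\perp}}{r}, \label{eq:family}
\end{equation}
where the bar denotes complex conjugation. The second block will serve as the filter in Supplementary Section~\ref{sec:gap}.

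We take $\Pi=U(\id_r\oplus0)U^\dagger$ with $U$ Haar-random. Call a random Hermitian matrix $A$, which may depend on $U$, \emph{admissible} if
\begin{equation}
A=\Pi^\perp A\Pi^\perp,\quad \tr A=0,\quad \|A\|_\infty\le2,\quad \E\big[\bra vA\ket v^2\,\big|\,U\big]\le\frac1r\ \text{ for all unit vectors }v. \label{eq:admissible}
\end{equation}
For $0<\beta\le1/4$, we compare the states
\begin{equation}
\rho_U=\rho\big(\Pi,\Pi^\perp/r\big)\qquad\text{and}\qquad\rho_{U,A}=\rho\big(\Pi,(\Pi^\perp+\beta A)/r\big).
\end{equation}

We can put any procedure into a normal form. We condition on its private randomness, since all bounds below survive averaging over it. The states are block diagonal, so we may delete the off-diagonal blocks of every POVM element. We then split each element into rank-one parts, which can only increase the information gained. Each element is now $w\kb vv$, with $w>0$ and a unit vector $v$ in one of the two blocks. The weights in each block sum to $h$. With $q_v=\bra v\Pi\ket v$, the probability of this outcome under $\rho_U$ is
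\begin{equation}
p=\frac wh\big[(1-\gamma)q_v+\gamma(1-q_v)\big]\ge\frac{wq_v}{2h}\quad\text{(first block)},\qquad p=\frac wh(1-q_{\bar v})\quad\text{(second block)}. \label{eq:born}
\end{equation}
For almost every $U$, all of these finitely many probabilities and overlaps are positive.

\subsection{Information-theoretic analysis}

\begin{lemma} \label{lem:hardy}
Suppose that a single-copy procedure measures $t$ copies of $\rho_U$. Depending on the outcomes, it then chooses weights $w_i>0$ and unit vectors $v_i\in\mathbb{C}^h$ with $\sum_iw_i\kb{v_i}{v_i}=\id$. On average over $U$ and the outcomes,
\begin{equation}
\E\sum_i\frac{w_i}{h}\,\frac1{q_{v_i}}\le8+\frac{12t}{r^3}.
\end{equation}
\end{lemma}

\begin{proof}
For Hermitian $H$, write $\partial_Hf(U)=\frac{\mathrm{d}}{\mathrm{d}s}f(\mathrm{e}^{\mathrm{i}sH}U)\big|_{s=0}$. For real $f$, let $\nabla f$ be the Hermitian matrix with $\partial_Hf=\tr(H\nabla f)$ for all $H$.

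\emph{Step 1: Fisher information.} We have $\nabla q_v=\mathrm{i}[\Pi,\kb vv]$ and hence $\|\nabla q_v\|_2^2=2q_v(1-q_v)$. By Eq.~\eqref{eq:born}, $\|\nabla p\|_2^2/p$ is at most $4w/h$ in the first block and $2w/h$ in the second. Its sum over the outcomes of one measurement is therefore at most $6$.

Let $L_z(U)$ be the probability of the outcome sequence $z$, and let $G=\nabla\log L_z$. This is a sum of $t$ terms $\nabla p/p$. Given $U$ and the earlier outcomes, each term has mean zero, because probabilities sum to one. The terms are thus orthogonal, and
\begin{equation}
\E\|G\|_2^2\le6t. \label{eq:fisher}
\end{equation}

\emph{Step 2: derivatives of the overlap.} Extend a unit vector $v$ to an orthonormal basis $v,e_2,\dots,e_h$. Let $\mathcal{H}_v$ consist of the $2(h-1)$ matrices $\kb v{e_j}+\kb{e_j}v$ and $\mathrm{i}\kb v{e_j}-\mathrm{i}\kb{e_j}v$. For these, $\mathrm{e}^{-\mathrm{i}sH}v=\cos(s)\,v+\zeta\sin(s)\,e_j$ with $\zeta=-\mathrm{i}$ and $\zeta=-1$, respectively. Hence $\partial_Hq_v=2\,\mathrm{Re}(\zeta\bra v\Pi\ket{e_j})$ and $\partial_H^2q_v=2(\bra{e_j}\Pi\ket{e_j}-q_v)$. Summing over $\mathcal{H}_v$,
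\begin{equation}
\sum_H(\partial_Hq_v)^2=4q_v(1-q_v),\qquad\sum_H\partial_H^2q_v=4(r-hq_v),\qquad\sum_H\big(\tr(HG)\big)^2\le4\|Gv\|^2. \label{eq:derivs}
\end{equation}
Fix $\kappa>0$ and consider the smooth function $g_v=\log(q_v+\kappa)$. The first two identities give
\begin{equation}
\sum_H(\partial_Hg_v)^2\le\frac4{q_v+\kappa},\qquad
\sum_H\partial_H^2g_v=\frac{4(r-hq_v)}{q_v+\kappa}-\frac{4q_v(1-q_v)}{(q_v+\kappa)^2}\ge\frac{4(r-1)}{q_v+\kappa}-4h. \label{eq:log}
\end{equation}

\emph{Step 3: integration by parts.} For fixed $z$, the $w_i$ and $v_i$ do not depend on $U$. Invariance of the Haar measure gives
\begin{equation}
\int L_z\,\partial_H^2g_{v_i}\,\mathrm{d}U=-\int L_z\,\tr(HG)\,\partial_Hg_{v_i}\,\mathrm{d}U.
\end{equation}
Sum this over $H\in\mathcal{H}_{v_i}$, over $i$ with weights $w_i/h$, and over $z$. Put $R=\E\sum_i\frac{w_i}h(q_{v_i}+\kappa)^{-1}$, which is finite. Eqs.~\eqref{eq:derivs} and~\eqref{eq:log} and the Cauchy-Schwarz inequality yield
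\begin{equation}
4(r-1)R-4h\le\Big(\E\sum_i\frac{w_i}h\,4\|Gv_i\|^2\Big)^{1/2}(4R)^{1/2}=4\Big(\frac{R\,\E\|G\|_2^2}{h}\Big)^{1/2}.
\end{equation}
The equality uses $\sum_iw_i\kb{v_i}{v_i}=\id$, which removes the dependence on the adaptively chosen vectors. By Eq.~\eqref{eq:fisher},
\begin{equation}
(r-1)R\le h+\sqrt{6tR/h}\le h+\frac{(r-1)R}2+\frac{3t}{h(r-1)}.
\end{equation}
Since $h=2r$ and $r-1\ge r/2$, this gives $R\le8+12t/r^3$. The claim follows by monotone convergence as $\kappa\to0$.
\end{proof}

\begin{proposition} \label{prop:kl}
Let $A$ be admissible. Let $\mathbb{P}_U$ and $\mathbb{P}_{U,A}$ be the distributions of the record produced by a single-copy procedure from $N$ copies of $\rho_U$ and $\rho_{U,A}$. Then
\begin{equation}
\E_{U,A}\KL(\mathbb{P}_U\|\mathbb{P}_{U,A})\le32\beta^2\gamma^2\Big(\frac Nr+\frac{N^2}{r^4}\Big).
\end{equation}
For non-adaptive procedures, the term $N^2/r^4$ can be dropped.
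\end{proposition}

\begin{proof}
Only probabilities in the first block differ between the two states. They change by $\frac wh\beta\gamma\bra vA\ket v$. This is at most $p/2$ in absolute value, because $|\bra vA\ket v|\le2(1-q_v)$ and $\beta\le1/4$. By Eqs.~\eqref{eq:chi} and~\eqref{eq:born}, the divergence for one measurement is at most
\begin{equation}
4\beta^2\gamma^2\sum_i\frac{w_i}h\,\frac{\bra{v_i}A\ket{v_i}^2}{q_{v_i}},
\end{equation}
where the sum runs over the first block. The chain rule adds these contributions, with the earlier outcomes drawn from $\mathbb{P}_U$. Given $U$, those outcomes are independent of $A$. We may therefore average over $A$ using Eq.~\eqref{eq:admissible}, and then apply Lemma~\ref{lem:hardy}:
\begin{equation}
\E_{U,A}\KL(\mathbb{P}_U\|\mathbb{P}_{U,A})\le\frac{4\beta^2\gamma^2}r\sum_{t=0}^{N-1}\Big(8+\frac{12t}{r^3}\Big).
\end{equation}
This implies the stated bound. A non-adaptive procedure chooses every POVM without data, so the lemma applies with $t=0$ at each step.
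\end{proof}

\subsection{Choice of the observables}

\begin{proof}[Proof of Theorem~\ref{thm:lowerfull}]
Let $P$ be a uniformly random non-identity Pauli operator on $\mathbb{C}^r$, and put $A=U(0\oplus P)U^\dagger$. This is admissible, since $\E_P\bra uP\ket u^2=\|u\|^4/(r+1)$ for every $u\in\mathbb{C}^r$. Set $\gamma=1/(2k)$ and $\beta=10\epsilon$.

The operator $\tilde A=A\oplus0$ on $\mathbb{C}^d$ has eigenvalues $0,\pm1$. Let $O$ describe measuring it on each of the $k$ copies and reporting the first nonzero result, or zero if there is none:
\begin{equation}
O=\sum_{j=1}^k(\id-\tilde A^2)^{\otimes(j-1)}\otimes\tilde A\otimes\id^{\otimes(k-j)},\qquad\|O\|_\infty\le1.
\end{equation}
Its expectation value is zero for $\rho_U$. For $\rho_{U,A}$ it is $\beta(1-(1-\gamma/2)^k)\ge10\epsilon(1-\mathrm{e}^{-1/4})>2\epsilon$. For every $U$ and $A$, the prediction for this $O$ thus tells $\mathbb{P}_U$ and $\mathbb{P}_{U,A}$ apart. Proposition~\ref{prop:kl} gives
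\begin{equation}
\frac Nr+\frac{N^2}{r^4}\ge\frac{k^2}{3600\,\epsilon^2},\qquad\text{so}\qquad N=\Omega\Big(\min\Big\{\frac{dk^2}{\epsilon^2},\frac{d^2k}\epsilon\Big\}\Big).
\end{equation}
In the non-adaptive case it gives $N=\Omega(dk^2/\epsilon^2)$.

It remains to prove $N=\Omega(dk/\epsilon^2)$. Let $P$ now be a random non-identity Pauli operator on $\mathbb{C}^d$. Set $\theta=k^{-1/2}$ and $\beta=10\epsilon\theta$, and compare $\id/d$ with $(\id+\beta P)/d$. Under $\id/d$ the outcomes are independent of $P$. Eq.~\eqref{eq:chi} and the chain rule therefore bound the average divergence by $2N\beta^2/(d+1)$.

Take $O=\sin(\theta\sum_jP_j)$, where $P_j$ acts on copy $j$. Its expectation value is zero for $\id/d$. For the other state it is $\mathrm{Im}(\xi^k)$, with $\xi=\cos\theta+\mathrm{i}\beta\sin\theta$. We have $|\xi|^k\ge(1-\theta^2/2)^k\ge1/2$. Since $\theta\le\tan\theta\le1.6\,\theta$, the angle $k\arctan(\beta\tan\theta)$ lies between $9\epsilon$ and $16\epsilon\le0.4$. Hence $\mathrm{Im}(\xi^k)\ge4\epsilon$. The prediction again tells the two states apart, so $200N\epsilon^2/(k(d+1))\ge2/9$.
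\end{proof}

\section{A decision problem with nearly maximal advantage} \label{sec:gap}

\begin{definition}[polarized leakage]
Fix $\gamma$. The input consists of copies of a state $\rho(\Pi,\tau)$ from Eq.~\eqref{eq:family}, with $\Pi$ and $\tau$ unknown. Let $\mu=\max_P|\tr(P\tau)|$, where $P$ runs over the non-identity Pauli operators on $\mathbb{C}^h$. It is promised that either $\mu\le0.01$ or $\mu\ge0.1$. The task is to decide which, with probability at least $2/3$.
\end{definition}

\begin{theorem}[Detailed restatement of Theorem~\ref{thm:gap}]
Let $d$ be sufficiently large and $0<\gamma\le d^{-2}$. Polarized leakage can be decided by a joint measurement on $\mathcal{O}(\log(d)/\gamma)$ copies. Every single-copy procedure needs at least $d^2/(96\gamma)$ copies.
\end{theorem}

\subsection{Upper bound with a quantum memory}

\begin{lemma} \label{lem:filter}
There is a quantum channel, independent of $\Pi$ and $\tau$, that maps $\mathcal{O}(d^2+1/\gamma)$ copies of $\rho(\Pi,\tau)$ to a state $\tau'$ with $\|\tau'-\tau\|_1\le0.01$.
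\end{lemma}

\begin{proof}
Measure the block label of every copy. With equal probabilities, this yields a \emph{data} copy in the state $(1-\gamma)\Pi/r+\gamma\tau$ or a \emph{filter} copy in the state $\sigma=\overline{\Pi^\perp}/r$. We may regard each data copy as being in the state $\tau$ with probability $\gamma$, in which case we call it leaked, and in the state $\Pi/r$ otherwise.

Let $\nu=10^{-5}$ and store $m=\lceil rh/\nu\rceil$ filter copies in registers $1,\dots,m$. Register $0$ will hold a data copy. With $\ket\Omega=\sum_{x=1}^h\ket x\ket x$, define
\begin{equation}
K=\frac rm\sum_{j=1}^m\kb\Omega\Omega_{0j}\succeq0,
\end{equation}
and let $F$ be the projector onto the range of $K$. We have $\tr_j(\kb\Omega\Omega_{0j}\,\sigma_j)=\sigma^T=\Pi^\perp/r$ and $\langle\Omega|\Omega\rangle=h$. Separating equal and distinct indices in $K^2$, we find
\begin{equation}
\tr_{1\dots m}\big(K\,(\id\otimes\sigma^{\otimes m})\big)=\Pi^\perp,\qquad
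\tr_{1\dots m}\big(K^2\,(\id\otimes\sigma^{\otimes m})\big)=\Big(\frac{rh}m+\frac{m-1}m\Big)\Pi^\perp. \label{eq:moments}
\end{equation}
Load up to $\lceil\ln(1/\nu)/\gamma\rceil$ data copies into register $0$, one after another, and measure $\{F,\id-F\}$ each time. Output register $0$ at the first outcome $F$. If there is no such outcome, or if there are too few copies of either kind, output a fixed state. With $\mathcal{O}(m+1/\gamma)$ input copies, a shortage has probability at most $\nu$.

For a copy that has not leaked, Eq.~\eqref{eq:moments} shows that $K$ has mean zero. The joint state then lies in the kernel of $K$. The outcome is $\id-F$ with certainty, and the state is unchanged. The filter is therefore intact when the first leaked copy arrives. Such a copy arrives in time except with probability $\nu$.

At that moment the joint state is $\omega=\tau\otimes\sigma^{\otimes m}$. By Cauchy-Schwarz and Eq.~\eqref{eq:moments},
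\begin{equation}
\tr(F\omega)\ge\frac{(\tr(K\omega))^2}{\tr(K^2\omega)}\ge1-\nu.
\end{equation}
The gentle measurement lemma \cite[Sec.~9.4]{wilde} gives $\|F\omega F-\omega\|_1\le2\sqrt\nu$. This branch is reached with probability at least $1-2\nu$, and all other ways of producing an output have total probability at most $3\nu$. Hence $\|\tau'-\tau\|_1\le2\sqrt\nu+5\nu\le0.01$.
\end{proof}

Independent uses of this channel give independent copies of $\tau'$. A Bell measurement on two of them measures all the commuting observables $P\otimes P$ at once \cite{hkp21}. The outcomes are $\pm1$ and have means $(\tr(P\tau'))^2$. The largest of these means over $P\neq\id$ is at most $0.02^2$ in one case of the promise and at least $0.09^2$ in the other. By Hoeffding's inequality and a union bound over the Pauli operators, $\mathcal{O}(\log d)$ pairs decide between the cases. Since $d^2\le1/\gamma$, the total cost is $\mathcal{O}(\log(d)/\gamma)$ copies of $\rho$.

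\subsection{Lower bound without a quantum memory}

Let $U$ be Haar-random and let $P$ be a uniformly random non-identity Pauli operator on $\mathbb{C}^h$. Define
\begin{equation}
u_P=\frac{\tr(\Pi^\perp P)}r,\qquad y_P=\frac{\tr(\Pi^\perp P\Pi^\perp P)}r,\qquad A=\Pi^\perp P\Pi^\perp-u_P\Pi^\perp .
\end{equation}
The matrix $A$ is admissible. The first three conditions in Eq.~\eqref{eq:admissible} are immediate. For the fourth, write $\bra vA\ket v=\tr(PX)$ with $X=\Pi^\perp\kb vv\Pi^\perp-(1-q_v)\Pi^\perp/r$, and note that $\|X\|_2\le1$. Orthogonality of the Pauli operators gives $\E_P(\tr(PX))^2\le h/(h^2-1)\le1/r$.

Next we check the promise. The first two moments of the Haar measure give $\E_Uu_P=0$ and $\E_Uy_P=(rh-1)/(h^2-1)$, which tends to $1/2$. Both $u_P$ and $y_P$ are $\mathcal{O}(r^{-1/2})$-Lipschitz functions of $U$ in the Hilbert-Schmidt norm. An $L$-Lipschitz function on the unitary group $\mathrm{U}(h)$ deviates from its mean by more than $s$ with probability at most $2\mathrm{e}^{-\Omega(hs^2/L^2)}$ \cite[Ch.~5]{meckes}. For large $d$, a union bound shows that with probability at least $1/2$,
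\begin{equation}
|u_P|\le0.01\quad\text{and}\quad y_P\ge0.45\qquad\text{for all }P\neq\id .
\end{equation}
Fix such a $U$ and set $\beta=1/4$. The state $\rho_U$ has $\mu\le0.01$. For every $P$, the state $\rho_{U,A}$ has
\begin{equation}
\mu\ge\tr(P\tau)=u_P+\tfrac14(y_P-u_P^2)\ge0.1.
\end{equation}
A correct procedure must tell these two states apart, so $\KL(\mathbb{P}_U\|\mathbb{P}_{U,A})\ge2/9$. Averaging over $U$ and $P$ and applying Proposition~\ref{prop:kl},
\begin{equation}
\frac19\le2\gamma^2\Big(\frac Nr+\frac{N^2}{r^4}\Big).
\end{equation}
Hence $N\ge\min\{r/(36\gamma^2),\,r^2/(6\gamma)\}$. For $\gamma\le d^{-2}$ the minimum is $r^2/(6\gamma)=d^2/(96\gamma)$. This completes the proof of the theorem. \qed

\end{document}
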